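\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Mm}{\mathcal{M}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the convergence of primal-dual debiasing:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the convergence of primal-dual debiasing}
\institute{}
\maketitle

\begin{abstract}
Deledalle, Papadakis and Salmon showed that the $\ell_1$ analysis estimator can be debiased by a second sequence computed alongside the primal-dual iterations. We give an elementary proof of their convergence theorem, which reduces it to locating the roots of one scalar quadratic. As soon as the original sequence converges, the debiased one converges geometrically, for any extrapolation parameter $\theta\in(0,1]$. An example shows that the statement is false at $\theta=0$.
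\end{abstract}

\section{Introduction}

Sparse regularization recovers the structure of an image at the price of shrinking its amplitudes. With anisotropic total-variation, for instance, well located edges come with a reduced contrast. A classical remedy is to refit the data by least squares on the subspace selected by the estimator. The main result of Deledalle, Papadakis and Salmon \cite[Theorem~2]{DPS} is that this refitting is the limit of a sequence run jointly with the primal-dual algorithm of Chambolle and Pock \cite{CP}. The result reappears in \cite[Theorem~21]{CLEAR}, and has a Douglas-Rachford counterpart \cite{DR}.

The proof in \cite{DPS} has two stages. First, the support is identified in finite time, using the convergence of the dual variable and the optimality of its limit (see also \cite[Proposition~2]{block}). Second, the refitting is written as a saddle-point problem by Fenchel conjugation, and the general convergence theorem of \cite{CP} is applied to that problem. Most of the work lies in this last theorem. It is proved in \cite{CP} for the extrapolation parameter $\theta=1$, whereas \cite{DPS} allows any $\theta\in[0,1]$.

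We keep the two stages and replace the argument in each. On the support, a dual coordinate is pushed by at least a fixed amount at every step, so it saturates. The error then obeys a linear recursion, whose eigenvalues are read off a quadratic equation. No saddle point, conjugate function, optimality of the biased estimate or convergence theorem for the second sequence is needed. The one fact we rely on is that the powers of a matrix of spectral radius less than $1$ decay geometrically. The same lines give a rate and cover all $\theta\in(0,1]$.

Spectral arguments have been used for this algorithm before. The closest is \cite[Lemma~3.8]{LFP}, which treats the linearized iteration for $\theta=1$, and for $\theta\in(0,1]$ when both terms of the problem are locally polyhedral (the case $H=0$ below). To accommodate the quadratic data term, we test the eigenvalue equation against the eigenvector. This device is borrowed from the analysis of Uzawa-type methods and ADMM, see, e.g., \cite{BW,CLLY}.

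\section{Background}

Let $f\in\RR^P$, $\lambda>0$, $\Phi\in\RR^{P\times N}$ and $\Gamma\in\RR^{L\times N}$, with $\Ker\Phi\cap\Ker\Gamma=\{0\}$. The $\ell_1$ analysis estimator minimizes
\begin{equation}\label{eq:energy}
  E(u)=\tfrac12\|\Phi u-f\|^2+\lambda\|\Gamma u\|_1~.
\end{equation}

\paragraph{The primal-dual sequence.}
Fix $\theta\in[0,1]$ and $\sigma,\tau>0$ with $\sigma\tau\|\Gamma\|_2^2<1$. Let $\Pi$ be the projection onto $B_\lambda=[-\lambda,\lambda]^L$, which clips each coordinate. The algorithm of \cite{CP} is
\begin{equation}\label{eq:biased}
\left\{\begin{aligned}
z^{k+1}&=\Pi(z^k+\sigma\Gamma v^k),\\
u^{k+1}&=(\Id+\tau\Phi^t\Phi)^{-1}\big(u^k+\tau(\Phi^tf-\Gamma^tz^{k+1})\big),\\
v^{k+1}&=u^{k+1}+\theta(u^{k+1}-u^k).
\end{aligned}\right.
\end{equation}
As in \cite[Section~5.1]{DPS}, the estimate to be debiased is the limit $u^\star$ of $u^k$. Its existence is addressed in Section~\ref{sec:limit}. Let $\Ii=\{i:(\Gamma u^\star)_i\neq0\}$, and let $D$ be the diagonal matrix with $D_{ii}=0$ for $i\in\Ii$ and $D_{ii}=1$ otherwise. The model subspace is $\Mm=\Ker[D\Gamma]$. As in \cite{DPS} again, $\Phi$ is assumed injective on $\Mm$, i.e., $\Phi U$ has full column rank when the columns of $U$ are a basis of $\Mm$. The \emph{debiasing} of $u^\star$ is the least-square fit $\tilde u^\star=U(\Phi U)^+f$. It satisfies the normal equations
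\begin{equation}\label{eq:normal}
  \tilde u^\star\in\Mm\quad\text{and}\quad\Phi^t(\Phi\tilde u^\star-f)\in\Mm^\perp~.
\end{equation}

\paragraph{The debiased sequence.}
Given $\beta>0$, let $D_k$ be the diagonal matrix whose $i$-th diagonal entry is $1$ if $|z^k+\sigma\Gamma v^k|_i\le\lambda+\beta$, and $0$ otherwise. The algorithm of \cite{DPS} is
\begin{equation}\label{eq:debiased}
\left\{\begin{aligned}
\tilde z^{k+1}&=D_k(\tilde z^k+\sigma\Gamma\tilde v^k),\\
\tilde u^{k+1}&=(\Id+\tau\Phi^t\Phi)^{-1}\big(\tilde u^k+\tau(\Phi^tf-\Gamma^t\tilde z^{k+1})\big),\\
\tilde v^{k+1}&=\tilde u^{k+1}+\theta(\tilde u^{k+1}-\tilde u^k).
\end{aligned}\right.
\end{equation}
Both sequences start from zero in \cite{DPS}. Here their starting points are arbitrary.

\section{Convergence of the debiased sequence}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $u^k\to u^\star$, with $\Phi$ injective on $\Mm$. Let $0<\beta<\sigma\alpha$, where $\alpha=\min_{i\in\Ii}|\Gamma u^\star|_i$ (and $\alpha=+\infty$ if $\Ii$ is empty). For any $\theta\in(0,1]$, there are $C>0$ and $\rho\in(0,1)$ such that
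\[
  \|\tilde u^k-\tilde u^\star\|\le C\rho^k\quad\text{for all }k~.
\]
The same holds for $\theta=0$ if $\Phi$ is injective on $\RR^N$.
\end{theorem}

The error will turn out to follow the linear map of the next lemma.

\begin{lemma}\label{lem:linear}
Let $H,K\in\RR^{N\times N}$ be symmetric positive semi-definite, with $\|K\|_2<1$ and $\Ker H\cap\Ker K=\{0\}$. Suppose that $\theta\in(0,1]$, or that $\theta=0$ and $H$ is definite. Then the linear map $T:(e,y)\mapsto(e',y')$ of $\RR^N\times\Ima[K]$ into itself given by
\begin{equation}\label{eq:T}
  (\Id+H)e'=e-y~,\qquad y'=y+K\big(e'+\theta(e'-e)\big)
\end{equation}
has spectral radius less than $1$.
\end{lemma}

\begin{proof}
Let $(e,y)$ be a complex eigenvector of $T$, with eigenvalue $\mu$:
\begin{equation}\label{eq:eig}
  y=e-\mu(\Id+H)e~,\qquad(\mu-1)y=\big(\mu+\theta(\mu-1)\big)Ke~.
\end{equation}
The first equation forces $e\ne0$, so take $\|e\|=1$. Put $h=\bar e^{\,t}He\ge0$ and $\kappa=\bar e^{\,t}Ke\in[0,1)$. Then $\bar e^{\,t}y=1-(1+h)\mu$.

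If $\kappa=0$, then $Ke=0$. Hence $h>0$ by the kernel assumption, and $\bar e^{\,t}y=0$ because $y$ is in the range of $K$. This gives $\mu=1/(1+h)\in(0,1)$.

If $\kappa>0$, multiply the second equation of \eqref{eq:eig} by $\bar e^{\,t}$ to get
\begin{align}
 0&=(\mu-1)\big((1+h)\mu-1\big)+\kappa\big(\mu+\theta(\mu-1)\big)\label{eq:q1}\\
  &=(1+h)\mu^2-\big(2+h-(1+\theta)\kappa\big)\mu+(1-\theta\kappa)~.\label{eq:q2}
\end{align}
Expression \eqref{eq:q1} is positive for $\mu\ge1$ and expression \eqref{eq:q2} is positive for $\mu\le0$, so a real $\mu$ lies in $(0,1)$. If $\mu$ is not real, the two roots are $\mu$ and $\bar\mu$, and their product is $|\mu|^2=(1-\theta\kappa)/(1+h)<1$.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
We first show that $D_k=D$ from some index $k_0$ on. Note that $v^k\to u^\star$, and that $|z_i^k|\le\lambda$ for $k\ge1$. If $i\notin\Ii$, then eventually $\sigma|\Gamma v^k|_i\le\beta$, so $|z^k+\sigma\Gamma v^k|_i\le\lambda+\beta$. If $(\Gamma u^\star)_i>0$, then eventually $\sigma(\Gamma v^k)_i>\beta$, so
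\[
  z_i^{k+1}\ge\min(\lambda,\,z_i^k+\beta)~.
\]
Thus $z_i^k$ reaches $\lambda$ and stays there, after which $(z^k+\sigma\Gamma v^k)_i>\lambda+\beta$. The case $(\Gamma u^\star)_i<0$ is symmetric.

Now take $H=\tau\Phi^t\Phi$ and $K=\sigma\tau\Gamma^tD\Gamma$. We have $\|K\|_2<1$, $\Ker K=\Mm$ and $\Ima[K]=\Mm^\perp=\Ima[\Gamma^tD]$, so Lemma~\ref{lem:linear} applies. For $k\ge k_0$, set
\[
  e^k=\tilde u^k-\tilde u^\star\quad\text{and}\quad
  y^k=\tau\Gamma^t\tilde z^{k+1}+\tau\Phi^t(\Phi\tilde u^\star-f)~.
\]
Since $\tilde z^{k+1}=D\tilde z^{k+1}$, we have $y^k\in\Ima[K]$ by \eqref{eq:normal}, and $\tilde z^{k+2}=\tilde z^{k+1}+\sigma D\Gamma\tilde v^{k+1}$. As $K\tilde u^\star=0$, the iteration \eqref{eq:debiased} yields
\[
  (\Id+H)e^{k+1}=e^k-y^k~,\qquad
  y^{k+1}-y^k=K\tilde v^{k+1}=K\big(e^{k+1}+\theta(e^{k+1}-e^k)\big)~.
\]
This is \eqref{eq:T}. Hence $(e^k,y^k)=T^{k-k_0}(e^{k_0},y^{k_0})$ tends to $0$ geometrically.
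\qed
\end{proof}

\section{Discussion of the assumptions}

The proof is complete, and uses nothing from this section. We now explain why the endpoint $\theta=0$ is set apart, and when the limit $u^\star$ exists.

\subsection{Debiasing without extrapolation}

Primal-dual iterations with $\theta=0$ are known not to converge in general \cite{HYY}. In the following example the original sequence does converge, all the assumptions of \cite{DPS} hold, and yet the debiased sequence has no limit, for an open set of observations.

\begin{example}
Take $\theta=0$, $\tau=\lambda=\beta=1$, $\sigma=1/6$, $f\in(12,24)$, zero starting points, and
\[
  \Phi=\begin{pmatrix}1&0\end{pmatrix},\qquad
  \Gamma=\begin{pmatrix}1&1\\2&-1\\0&1\end{pmatrix},\qquad
  \text{so that }\|\Gamma\|_2^2=4+\sqrt2<6~.
\]
Then $z^1=0$, $u^1=(f/2,0)$ and $z^1+\sigma\Gamma v^1=(f/12,f/6,0)$. By induction, for $k\ge1$ we have $z^{k+1}=(1,1,0)$ and $u^k=(a_k,0)$, with $a_k>6$ and $a_{k+1}=(a_k+f-3)/2$. So $u^k$ tends to $u^\star=(f-3,0)$, which minimizes \eqref{eq:energy}. Moreover, $\Phi$ is injective on $\Mm=\RR\times\{0\}$, and $\sigma\alpha=(f-3)/6>\beta$.

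Here $D_1=\diag(1,0,1)$ and $D_k=\diag(0,0,1)$ for $k\ge2$. In particular $\tilde z^2=(f/12,0,0)$. The coordinates $b_k=\tilde u^k_2$ and $c_k=\tilde z^k_3$ therefore satisfy $(b_2,c_2)=(-f/12,0)$ and
\[
  c_{k+1}=c_k+b_k/6~,\qquad b_{k+1}=b_k-c_{k+1}\qquad(k\ge2)~.
\]
If $b_k$ converged, these equations would give $c_k\to0$ and then $b_k\to0$. But they preserve $b_k^2+b_kc_k+6c_k^2$, which equals $f^2/144$. Hence $\tilde u^k$ does not converge.
\end{example}

\subsection{Convergence of the original sequence}\label{sec:limit}

The convergence of $u^k$, which defines $u^\star$, is quoted in \cite{DPS} from \cite{CP}. To leave nothing to that citation, we recall the result with a proof following He and Yuan \cite{HY}.

\begin{proposition}[\cite{CP}]
For $\theta=1$, the sequence $u^k$ converges to a minimizer of $E$.
\end{proposition}

\begin{proof}
Write \eqref{eq:biased} as $x^{k+1}=S(x^k)$, with $x^k=(u^k,z^{k+1})$ and $S$ continuous. A pair $(u,z)$ is fixed by $S$ exactly when $\Phi^t(\Phi u-f)+\Gamma^tz=0$ and $z\in\lambda\,\partial\|\cdot\|_1(\Gamma u)$. These are the optimality conditions of the coercive convex function $E$, so a fixed point $\hat x=(\hat u,\hat z)$ exists. For any $x$ and $x'=S(x)=(u',z')$, the updates read
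\[
  Q(x-x')=\begin{pmatrix}\Phi^t(\Phi u'-f)+\Gamma^tz'\\ n'-\Gamma u'\end{pmatrix}
  \quad\text{with}\quad
  Q=\begin{pmatrix}\Id/\tau&-\Gamma^t\\-\Gamma&\Id/\sigma\end{pmatrix},
\]
where $n'$ is in the normal cone of $B_\lambda$ at $z'$. Subtracting the same identity at $\hat x$ gives
\[
  \langle Q(x-x'),x'-\hat x\rangle=\|\Phi(u'-\hat u)\|^2+\langle n'-\hat n,z'-\hat z\rangle\ge0~.
\]
The matrix $Q$ is positive definite since $\sigma\tau\|\Gamma\|_2^2<1$, and in the associated norm we obtain
$\|x^{k+1}-\hat x\|_Q^2+\|x^{k+1}-x^k\|_Q^2\le\|x^k-\hat x\|_Q^2$.
So $x^k$ is bounded and $x^{k+1}-x^k\to0$. It thus has a cluster point, which is fixed by $S$. Taking that point as $\hat x$ shows that $x^k\to\hat x$.
\qed
\end{proof}

\begin{remark}
The iteration \eqref{eq:biased} is also known to converge when $\theta>1/2$ and $\sigma\tau\|\Gamma\|_2^2<4/(1+2\theta)$ \cite{BUG}, and when $0<\theta\le1/2$ and $\sigma\tau\|\Gamma\|_2^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$ \cite{U}. The latter bound is at least $1$ when $4\theta^2-9\theta+1\le0$. Under $\sigma\tau\|\Gamma\|_2^2<1$, the limit $u^\star$ therefore exists for every $\theta\in[1/8,1]$. For smaller $\theta>0$ we do not claim that it always exists, but Theorem~\ref{thm:main} applies whenever it does.
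\end{remark}

\section{Conclusion}

The convergence of the debiasing algorithm of \cite{DPS} follows from the saturation of the dual coordinates on the support and from a scalar quadratic equation. The argument covers every $\theta\in(0,1]$, with a geometric rate, and the endpoint $\theta=0$ cannot be included without a further assumption. It does depend on the recursion becoming exactly linear. It does not directly apply to the isotropic schemes of \cite{CLEAR,block}, whose coefficients keep varying after the support has been identified.

\end{document}
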